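# A CONVOLUTION THEOREM FOR INVERSE ESTIMATORS AT ARBITRARY RATES

Claude

*Autonomous unpublished manuscript*

A linear functional of a signal is estimated from a sample whose density is a known linear transform of the signal. We assume that the densities form a compact convex subset of $L^1$ on which the functional is continuous, and that likelihood ratios tend to one uniformly near the true density. The Hájek–Le Cam convolution theorem is extended to every rate of convergence, and to estimators whose bias is of the order of their error. For a given rate and a given bound on the bias, the limit laws of estimators that are regular up to centering are exactly the laws containing an explicit normal factor. Such estimators are linear statistics plus asymptotically independent noise. Outside a set of signals of first category, regularity follows from pointwise convergence. The main tool is a classification of the statistics of a normal shift family whose law changes only in location and scale. The bound is evaluated in a deconvolution problem.

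*Key words and phrases:* inverse estimation, irregular functionals, asymptotic bias, convolution theorem, convergence of types.

## 1. Introduction

Van Rooij, Ruymgaart and van Zwet [15] found two kinds of linear functionals in indirect density estimation. For the first kind, regularized inverse estimators converge at the rate $n^{-1/2}$ and are efficient in the sense of Hájek's convolution theorem [7]. For the second kind they showed by an example that a normal limit can occur at a slower rate. Whether any such limit is optimal, and in what sense, was left undecided. Yet the second kind is the one that makes a problem ill-posed.

Later efficiency theorems for inverse problems [10], [16], [17] concern pathwise differentiable functionals; see [6] for a recent study of local inference. For the other functionals the available theory is mainly one of risks. The modulus of continuity determines the minimax risk up to a constant [5], [9], [14]. In Gaussian white noise it also determines the best linear estimators [4] and the least variance compatible with a bound on the bias [11]; see [3] for bounds in other models. As to limit laws, Pfanzagl [12] showed that locally uniform convergence to a limit law is typically impossible at an optimal rate slower than $n^{-1/2}$, while pointwise statements are exposed to superefficiency [2].

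We obtain a convolution theorem at every rate by asking less of the estimator. Only the *type* of its limit law must be stable. The centering and the scale may vary with the parameter and the sample size in any way, within given bounds. Under Assumptions A and B below, the results are as follows.

* The limit law contains a normal factor whose variance is given by (1.2), and every law containing this factor is attained (Theorem 4.1). A proviso is needed only if the scale varies and the modulus (1.1) is bounded.
* Under the same conditions the estimator is a linear statistic plus asymptotically independent noise (Theorem 4.3).
* For all signals outside a set of first category, it is enough to know the behaviour of the estimator at the signal itself (Theorem 4.2). The bound therefore applies to pointwise limit theorems, which is the form in which they appear in [15].

Formula (1.2) is a local form of the bias–variance frontier of Donoho [4] and Low [11]. Our result is related to theirs as Hájek's theorem is related to the Cramér–Rao inequality.

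The proof rests on Theorem 3.1. In a normal shift family, a statistic whose law keeps its type on an interval of parameters, however short, is either linear with additive noise or exponential with multiplicative noise. For fixed scale and a positively homogeneous centering, linearity is known from van der Vaart [18] and Hirano and Porter [8]. The use of analytic continuation goes back to Bickel's proof of Hájek's theorem; see [1]. We know of no earlier result with both centering and scale unrestricted.

Efficient estimators are constructed in Section 2. Section 3 classifies the possible weak limits, and Section 4 contains the main theorems. In Section 5 we return to the example of [15].

We now specify the model. Let $K:L^2(\mu)\to L^2(\nu)$ be bounded, linear and injective, and let $\Theta\subset L^2(\mu)$ be a convex set such that each $p_\theta:=K\theta$ is a probability density. From a sample $X_1,\dots,X_n$ with density $p_\theta$ we estimate $\psi(\theta):=\langle\theta,f\rangle$. Any other affine functional would do as well. Convergence in $\Theta$ refers to the metric $d(\theta,\theta'):=\|p_\theta-p_{\theta'}\|_1$.

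**Assumption A.** The space $(\Theta,d)$ is compact and $\psi$ is continuous.

**Assumption B** (at a given $\theta$). We have $p_\theta>0$ a.e., and $\theta_n\to\theta$ implies $\|p_{\theta_n}/p_\theta-1\|_\infty\to0$.

Assumption A is in force throughout. Suppose, for instance, that the sample space is compact metric, $\nu$ is finite, $K$ has a kernel with $x\mapsto K(x,\cdot)\in L^2(\mu)$ continuous, and $\Theta$ is closed and bounded. Then A holds, and B holds wherever $\min p_\theta>0$. Indeed, $\Theta$ is weakly compact and $K$ turns weak into uniform convergence.

Fix any sequence $s_n>0$, the *rate*, and put $\|h\|_\theta^2:=\int (Kh)^2/p_\theta\,d\nu$. For $\delta>0$ define

$$\Omega_\theta(\delta):=\sup\ \limsup_{n\to\infty}\frac{\psi(\theta_n')-\psi(\theta_n'')}{s_n},\tag{1.1}$$

where the supremum is over all $\theta_n',\theta_n''\to\theta$ with $\limsup\sqrt n\,\|\theta_n'-\theta_n''\|_\theta\le\delta$. Pairs defined only along a subsequence may be used, since the missing terms can be set equal to $\theta$. For $b\ge0$ let

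$$\sigma_\theta(b):=\sup_{\delta>0}\frac{(\Omega_\theta(\delta)-2b)^+}{\delta}.\tag{1.2}$$

For estimators $T_n$, possibly randomized, let $\mathcal L_n(\theta)$ be the law of $(T_n-\psi(\theta))/s_n$ under $\theta$. We regard it as an element of the compact metrizable space of laws on $[-\infty,\infty]$. Let $\operatorname{Lim}(\theta)$ be the set of cluster points of $\mathcal L_n(\theta)$. Let $\operatorname{Lim}^*(\theta)$ be the set of cluster points of all sequences $\mathcal L_n(\theta_n)$ with $\theta_n\to\theta$.

Let $W$ be a real random variable with law $L$. We say that $T_n$ is *of type $(L,b)$ at $\theta$* if every element of $\operatorname{Lim}(\theta)$ is the law of

$$\beta+\tau W\qquad\text{for some }|\beta|\le b,\quad 0\le\tau\le1.\tag{1.3}$$

It is *regular of type $(L,b)$* if the same holds for $\operatorname{Lim}^*(\theta)$. The *scale is fixed* if $\tau=1$ throughout, and for degenerate $L$ we always require this. With this convention the law of (1.3) determines $(\beta,\tau)$, as one sees from its quantile function. Fixed scale and $b=0$ give ordinary locally uniform convergence in law.

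## 2. Construction of the estimators

We first construct a regularized inverse on a small part of $\Theta$, using the least favourable pair as in [4]. These local estimators are then joined by a partition of unity.

Fix $n$, a convex set $U\subset\Theta$ and a point $\vartheta\in U$ with $p:=p_\vartheta>0$ a.e. Suppose that

$$\kappa:=n^{-1}+\sup_{\theta'\in U}\|p_{\theta'}/p-1\|_\infty<\infty.$$

With the norm and inner product of $L^2(p\,d\nu)$, put

$$D:=\Big\{\Big(\sqrt n\,\frac{p_{\theta'}-p_{\theta''}}{p},\ \frac{\psi(\theta')-\psi(\theta'')}{s_n}\Big):\theta',\theta''\in U\Big\},\qquad \Gamma(a):=\sup_{(u,y)\in D}\,(y-a\|u\|).$$

The set $D$ is bounded, convex and symmetric. Hence $\Gamma$ is continuous, nonincreasing and nonnegative on $[0,\infty)$.

**Lemma 2.1.** *For every $a\ge0$ there is an estimator $S=c+s_nn^{-1/2}\sum_i g(X_i)$, with $c$ constant, such that*

$$\|g\|\le a,\qquad \|g\|_\infty\le2a\sqrt{n\kappa},\qquad \sup_{\theta'\in U}|\mathbf E_{\theta'}S-\psi(\theta')|\le\tfrac12s_n\{\Gamma(a)+a\sqrt\kappa\}.\tag{2.1}$$

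*Proof.* The continuous concave function $y-a(\|u\|^2+\kappa)^{1/2}$ attains its maximum over the closure of $D$ at some $(u_*,y_*)$. Put $g:=au_*(\|u_*\|^2+\kappa)^{-1/2}$. The first two bounds hold because $\|u_*\|_\infty\le2\kappa\sqrt n$. The first order condition at the maximum gives, for $(u,y)\in D$,

$$y-\langle g,u\rangle\le y_*-\langle g,u_*\rangle\le y_*-a\|u_*\|+a\sqrt\kappa\le\Gamma(a)+a\sqrt\kappa .$$

Thus the oscillation of $\mathbf E_{\theta'}S-\psi(\theta')$ over $U$ is at most $s_n\{\Gamma(a)+a\sqrt\kappa\}$. Choose $c$ to centre its range. ∎

**Lemma 2.2.** *Let B hold at $\theta$, and let $U_n\ni\vartheta_n$ be convex sets with $\sup_{\theta'\in U_n}d(\theta',\theta)\to0$. Then $\kappa_n\to0$, and*

$$\limsup_n\Gamma_n(a)\le2b\qquad\text{for every }a>\sigma_\theta(b).$$

*The inequality is strict if $\Omega_\theta(0+)<2b$.*

*Proof.* By B we have $\kappa_n\to0$, and the ratio of the norms $\|\cdot\|_{\vartheta_n}$ and $\|\cdot\|_\theta$ tends to one uniformly. Choose $(u_n,y_n)\in D_n$ with $y_n-a\|u_n\|\ge\Gamma_n(a)-1/n$. Pass to a subsequence that realizes the upper limit and on which $\|u_n\|\to\delta\in[0,\infty]$.

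If $\delta=\infty$, multiply $(u_n,y_n)$ by $R/\|u_n\|$. The result eventually lies in $D_n$, and shows that $\Omega_\theta(R)\ge aR$ for every $R$. This contradicts $\Omega_\theta(R)\le2b+\sigma_\theta(b)R$.

If $0<\delta<\infty$, the upper limit is at most $\Omega_\theta(\delta)-a\delta<2b$. If $\delta=0$, it is at most $\Omega_\theta(0+)$, which does not exceed $2b$ because $\sigma_\theta(b)<\infty$. ∎

**Theorem 2.1.** *Let $b\ge0$.*

(a) *There is a single sequence of estimators which is regular of type $(\mathcal N(0,\sigma_\theta^2(b)),b)$ at every $\theta$ satisfying B, $\sigma_\theta(b)<\infty$ and $\Omega_\theta(0+)<2b$.*

(b) *Let $0\le\sigma<\infty$ and let $Q$ be a law on $\mathbb R$. There is a sequence of randomized estimators which is regular of type $(\mathcal N(0,\sigma^2)*Q,\,b)$, with fixed scale, at every $\theta$ satisfying B and $\sigma_\theta(b)\le\sigma$.*

*Proof.* A totally bounded subset of $L^1$ admits a uniformly consistent minimum distance estimator [19]. So there are $\hat\theta_n$, each with finitely many values in $\Theta$, and $e_n\to0$ such that

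$$\sup_\theta\mathbf P_\theta\{d(\hat\theta_n,\theta)>e_n\}\to0.$$

Let $\vartheta_{n1},\dots,\vartheta_{nJ_n}$ be an $\eta_n$-net in $\Theta$, where $\eta_n\to0$ so slowly that $J_n^2e_n/\eta_n\to0$. Let $U_{nj}$ be the closed ball of radius $3\eta_n$ about $\vartheta_{nj}$; it is convex. Define weights $w_{nj}(\theta)$ proportional to $(2\eta_n-d(\theta,\vartheta_{nj}))^+$ and with sum one. The normalizing sum is at least $\eta_n$, so

$$\sum_j|w_{nj}(\theta)-w_{nj}(\theta')|\le2J_n\,d(\theta,\theta')/\eta_n.\tag{2.2}$$

Apply Lemma 2.1 to $U_{nj}$ and $\vartheta_{nj}$, with

$$a_{nj}:=\min\{a\ge0:\Gamma_{nj}(a)\le2b\}\quad\text{in case (a)},$$
$$a_{nj}:=\min\{a\ge\sigma:\Gamma_{nj}(a)\le2b+a-\sigma\}\quad\text{in case (b)}.$$

This gives $S_{nj}$ and $g_{nj}$. If the lemma does not apply or $a_{nj}$ is undefined, set both equal to zero. Define

$$T_n:=\sum_jw_{nj}(\hat\theta_n)S_{nj}.\tag{2.3}$$

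Let $\theta$ be as in the theorem and $\theta_n\to\theta$. In case (a) write $\sigma:=\sigma_\theta(b)$. Call $j$ active if $\theta_n\in U_{nj}$. Lemma 2.2 applies to every sequence of active indices. Together with (2.1) it gives, uniformly over active $j$,

$$\mathbf E_{\theta_n}g_{nj}^2\le\sigma^2+o(1),\qquad\|g_{nj}\|_\infty=o(\sqrt n),\qquad|\mathbf E_{\theta_n}S_{nj}-\psi(\theta_n)|\le s_n(b+o(1)).\tag{2.4}$$

Let $\bar T_n$ be (2.3) with $\theta_n$ in place of $\hat\theta_n$. When $d(\hat\theta_n,\theta_n)\le e_n\le\eta_n$, only active indices occur in either sum, and (2.2) yields

$$|T_n-\bar T_n|\le\frac{2J_ne_n}{\eta_n}\sum_{j\text{ active}}|S_{nj}-\psi(\theta_n)|.$$

The right side has expectation $o(s_n)$.

Now $\bar T_n$ is a linear statistic with the nonrandom summand $\bar g_n:=\sum_jw_{nj}(\theta_n)g_{nj}$, and by convexity it satisfies (2.4). Let $v_n^2$ be the variance of $\bar g_n$ under $\theta_n$. By Lindeberg's theorem, every cluster point of $\mathcal L_n(\theta_n)$ is $\mathcal N(\beta,v^2)$, where $|\beta|\le b$ and $v\le\sigma$ is a cluster point of $v_n$. This proves (a).

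For (b), let $\hat v_n^2$ be the variance of the function $\sum_jw_{nj}(\hat\theta_n)g_{nj}$ under $\hat\theta_n$. By (2.2), (2.4) and B, $\hat v_n-v_n\to0$ in probability. Add $s_n\{[(\sigma^2-\hat v_n^2)^+]^{1/2}Z+V\}$ to $T_n$, where $Z\sim\mathcal N(0,1)$, $V\sim Q$ and the sample are independent. ∎

## 3. Weak limits of constant type

Let $(Z,T)$ be real random variables with $Z\sim\mathcal N(0,1)$ under $\mathbf P$, and put $d\mathbf P_h:=e^{hZ-h^2/2}d\mathbf P$. Thus $T$ is an arbitrary randomized statistic in the family $\mathcal N(h,1)$.

**Theorem 3.1.** *Suppose that, for all $h$ in a nonempty open interval $I$, the law of $T$ under $\mathbf P_h$ is that of $m(h)+\tau(h)W$. Here $W$ is nondegenerate, and $m$ and $\tau>0$ are arbitrary functions. Then there is a variable $V$, independent of $Z$, such that either*

$$T=aZ+V\qquad\text{or}\qquad T=x_0+e^{cZ}V,\tag{3.1}$$

*with constants $a$, $x_0$ and $c\ne0$.*

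Conversely, both forms have constant type for all $h$. The proof uses a standard consequence of the three circles theorem.

**Lemma 3.1.** *Let $J\subset\mathbb C$ be a nondegenerate closed segment, $E\subset\mathbb C$ a compact set and $0<\varepsilon<1$. There is a constant $C$ such that*

$$\sup_E|F|\le C\big(\sup_J|F|\big)^{1-\varepsilon}$$

*for all entire $F$ with $|F(z)|\le e^{|z|^2/2}$.*

*Proof.* After an affine change of variable, $J=[-1,1]$, and the functions $F$ remain uniformly bounded on compact sets. For some $R>1$, the set $E$ lies inside the image of the circle $|w|=R$ under $w\mapsto(w+w^{-1})/2$. Apply the maximum principle, and then the three circles theorem to $F((w+w^{-1})/2)$ with radii $1$, $R$ and $R^{1/\varepsilon}$. ∎

*Proof of Theorem 3.1.* Any $h_0\in I$ can be moved to the origin by passing to $Z-h_0$ and $\mathbf P_{h_0}$. This does not affect independence from $Z$. After such a move we normalize $W$ so that $m(0)=0$ and $\tau(0)=1$, and write $\varphi$ for its characteristic function. For real $t$ put

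$$\Phi(t,z):=\mathbf E\exp(itT+zZ-z^2/2).$$

This is entire in $z$, and

$$|\Phi(t,z)|\le e^{(\operatorname{Im}z)^2/2},\qquad \Phi(t,h)=e^{itm(h)}\varphi(\tau(h)t)\quad(h\in I).\tag{3.2}$$

*Step 1: $m$ and $\tau$ are real analytic.* They are continuous by the convergence of types theorem. Let $\gamma(x):=e^{-x^2}$ and $G_x(m,\tau):=\mathbf E\gamma(m+\tau W-x)$. Each $G_x$ is holomorphic for $m\in\mathbb C$, $|\arg\tau|<\pi/4$.

At any real $(m,\tau)$ with $\tau>0$, the gradients of the $G_x$, $x\in\mathbb R$, span $\mathbb R^2$. Otherwise, with $Y:=m+\tau W$, there would be $(c_0,c_1)\ne0$ such that $\mathbf E(c_0+c_1Y)\gamma(Y-x)$ is constant in $x$. Convolution with $\gamma$ is injective on tempered distributions, so $(c_0+c_1y)\mathbf P(Y\in dy)$ would be a multiple of Lebesgue measure. The multiple must be zero, because $1/|c_0+c_1y|$ is not integrable. Then $c_0+c_1Y=0$ a.s., which is impossible.

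Hence some pair $(G_{x_1},G_{x_2})$ has a local analytic inverse. The claim follows because $G_x(m(h),\tau(h))=\mathbf E_h\gamma(T-x)$ is analytic in $h$.

*Step 2: the case $\tau\equiv1$.* Choose $t_0>0$ such that $\varphi$ has no zero in $[0,t_0]$. For $t$ in this interval, the entire function $F_t:=\Phi(t,\cdot)/\varphi(t)$ equals $e^{itm}$ on $I$. Thus $F_{t_0}=(F_{t_0/k})^k$ for every $k\in\mathbb N$, and so $F_{t_0}$ has no zeros. It follows that $m$ extends to an entire function with $F_{t_0}=e^{it_0m}$. By (3.2),

$$-t_0\operatorname{Im}m(z)\le\tfrac12(\operatorname{Im}z)^2-\log|\varphi(t_0)|.$$

The Borel–Carathéodory inequality gives $m(z)=az+a'z^2$, and the coefficients are real. Letting $\operatorname{Re}z\to\pm\infty$ with $\operatorname{Im}z=1$ shows that $a'=0$.

Therefore $\Phi(t,z)=e^{itaz}\varphi(t)$ for all real $t$ and complex $z$. With $z=i(u-at)$ this reads

$$\mathbf E\,e^{it(T-aZ)+iuZ}=\varphi(t)e^{a^2t^2/2}\,e^{-u^2/2}.$$

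So $T-aZ$ is independent of $Z$.

*Step 3: if $\tau$ is not constant, $\varphi$ cannot decay fast.* Move the origin to a point where $\tau'\ne0$. Then $\lambda=\log\tau(h)$ has a local inverse $h=\zeta(\lambda)$. For small $r>0$, both $\zeta$ and $\tilde m:=m\circ\zeta$ are holomorphic and bounded on $|\lambda|<4r$, and real for real $\lambda$. For real $\lambda$ we have

$$\Phi(t,\zeta(\lambda))=e^{it\tilde m(\lambda)}\varphi(te^\lambda).\tag{3.3}$$

Put $E:=\zeta([-r/2,r/2])$, $J:=\zeta([r/2,3r/2])$ and

$$\ell(u):=-\log\max_{|v-u|\le r/2}|\varphi(e^v)|.$$

By (3.3), the suprema of $|\Phi(e^u,\cdot)|$ over $E$ and $J$ are $e^{-\ell(u)}$ and $e^{-\ell(u+r)}$. Lemma 3.1 with $1-\varepsilon=e^{-r/2}$ gives

$$\ell(u+r)\le e^{r/2}(\ell(u)+C)\qquad\text{for all }u.$$

Since $\ell(u)\to0$ as $u\to-\infty$, iteration yields $\ell(u)=O(e^{u/2})$ as $u\to\infty$. In other words,

$$\sup_E|\Phi(t,\cdot)|\ge e^{-C'\sqrt t},\qquad t\ge1.\tag{3.4}$$

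*Step 4: the changes of scale have a common centre.* For real $|x|<2r$ put $k_x(\lambda):=e^{-x}\tilde m(\lambda+x)-\tilde m(\lambda)$. From (3.3),

$$\Phi(te^{-x},\zeta(\lambda+x))=e^{itk_x(\lambda)}\,\Phi(t,\zeta(\lambda)).\tag{3.5}$$

This holds for real $\lambda$, and hence for all complex $|\lambda|<2r$. The left side is bounded uniformly in $t$.

Suppose that $\operatorname{Im}k_x<0$ somewhere. Then $\operatorname{Im}k_x\le-\eta<0$ on a disc, and the image of this disc under $\zeta$ contains a segment. By (3.5), $|\Phi(t,\cdot)|=O(e^{-\eta t})$ on that segment. Lemma 3.1 then gives $\sup_E|\Phi(t,\cdot)|=O(e^{-\eta t/2})$, contrary to (3.4).

So $\operatorname{Im}k_x\ge0$. As $\operatorname{Im}k_x$ vanishes on the real axis, $k_x$ is constant. The equation $k_x'(0)=0$ says that $\tilde m'(x)=\tilde m'(0)e^x$. With $x_0:=-\tilde m'(0)$ we obtain $m=x_0(1-\tau)$ near $0$. Thus, for small $h$, the law of $T-x_0$ under $\mathbf P_h$ is that of $\tau(h)(W-x_0)$.

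*Step 5.* The law of $\operatorname{sgn}(T-x_0)$ does not depend on small $h$. By uniqueness of Laplace transforms this sign is independent of $Z$. Condition on a nonzero value of the sign that has positive probability. Then $Z$ is still standard normal, and the laws of $\log|T-x_0|$ form a location family with shift $\log\tau(h)$.

Step 2 shows that $\log\tau(h)=ch$, and that $\log|T-x_0|-cZ$ is conditionally independent of $Z$. Here $c=\tau'(0)\ne0$ does not depend on the sign. Hence $V:=(T-x_0)e^{-cZ}$ is independent of $Z$. ∎

We say that a nondegenerate law has a *lognormal factor with centre $w_0$* if it is the law of $w_0+e^{cZ}V$, with $c\ne0$ and $V$ independent of $Z$. It has a *normal factor of variance $v$* if it equals $\mathcal N(0,v)*Q$ for some law $Q$.

**Lemma 3.2.** *A law with a lognormal factor has only one centre, and it has no normal factor of positive variance.*

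*Proof.* Let $\varphi$ be its characteristic function and $w_0$ a centre. The function

$$\Psi_0(u):=\exp(-iw_0e^u)\varphi(e^u)=\mathbf E\exp(ie^{u+cZ}V)$$

is the convolution of a bounded function with a normal density. It therefore extends to an entire function that is bounded on horizontal strips, and it is not identically zero.

For real $y$, map the strip $y<\operatorname{Im}u<y+2\pi$ onto a half-plane. The logarithmic integral of a nonzero bounded analytic function is finite, so

$$\int\log|\Psi_0(x+iy)|\,e^{-|x|/2}dx>-\infty.$$

Hence $|\Psi_0(x+iy)|=O(\exp(-\eta e^x))$ as $x\to\infty$ is impossible for $\eta>0$.

A normal factor would give such a bound for $y=0$. A second centre $w_1$ would give $\Psi_0(u)=\exp(i(w_1-w_0)e^u)\Psi_1(u)$, and thus such a bound for one of $y=\pm\pi/2$. ∎

We now transfer Theorem 3.1 to the sampling model. Let B hold at $\theta$, and let $T_n$ be regular of type $(L,b)$ there. Take $\theta_n^0,\theta_n^1\to\theta$ such that, along a subsequence,

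$$\sqrt n\,\|\theta_n^1-\theta_n^0\|_\theta\to\delta<\infty,\qquad (\psi(\theta_n^1)-\psi(\theta_n^0))/s_n\to y\in\mathbb R.\tag{3.6}$$

Put $u_n:=p_{\theta_n^1}/p_{\theta_n^0}-1$. By B we have $\|u_n\|_\infty\to0$. Under $\theta_n^0$ also $\mathbf Eu_n=0$ and $n\mathbf Eu_n^2\to\delta^2$. By Lindeberg's theorem and tightness, along a further subsequence,

$$\Big(\sum_iu_n(X_i),\ \frac{T_n-\psi(\theta_n^0)}{s_n}\Big)\xrightarrow{d}(\delta Z,T)\qquad\text{under }\theta_n^0,\tag{3.7}$$

with $Z$ standard normal. If $\delta=0$ we take $Z$ independent of $T$.

**Lemma 3.3.** *For every limit (3.7), one of the following holds.*

(i) *$T=aZ+V$, with $V$ independent of $Z$ and $|a\delta-y|\le2b$.*

(ii) *The scale is not fixed, $L$ has a lognormal factor with centre $w_0$, and $|y|\le2b+|w_0|$.*

*Proof.* For $0\le v\le1$ let $\theta_n^v:=(1-v)\theta_n^0+v\theta_n^1$. These points lie in $\Theta$ and tend to $\theta$. Their log-likelihood ratio with respect to $\theta_n^0$ is

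$$\sum_i\log(1+vu_n(X_i))=v\sum_iu_n(X_i)-v^2\delta^2/2+o_P(1).$$

By Le Cam's third lemma, under $\theta_n^v$ the second component in (3.7) converges to the law of $T$ under $\mathbf P_{v\delta}$. By regularity this is the law of $vy+\beta_v+\tau_vW$, with $(\beta_v,\tau_v)$ as in (1.3).

If $\delta=0$ or $T$ is degenerate, the first form in (3.1) holds with $a=0$. Otherwise $W$ is nondegenerate, all $\tau_v$ are positive, and Theorem 3.1 applies on $(0,\delta)$.

In the first form, the law for $v=1$ is the law for $v=0$ shifted by $a\delta$. So $a\delta=y+\beta_1-\beta_0$, which gives (i).

In the second form, $L$ has a lognormal factor with centre $w_0=(x_0-\beta_0)/\tau_0$. The law for $v=1$ is that of $x_0+e^{c\delta}\tau_0(W-w_0)$. So $\tau_1=e^{c\delta}\tau_0\ne\tau_0$ and $y=\beta_0-\beta_1+(\tau_0-\tau_1)w_0$, which gives (ii). ∎

## 4. The convolution theorem at an arbitrary rate

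The second alternative of Lemma 3.3 is ruled out by the following proviso:

$$\Omega_\theta\text{ is unbounded, or the scale is fixed, or }L\text{ has no lognormal factor.}\tag{4.1}$$

The first condition holds whenever $\Omega_\theta$ grows like a positive power of $\delta$. In that case (4.1) places no restriction on the estimator. The last condition holds for all normal $L$, by Lemma 3.2.

**Theorem 4.1.** *Let Assumption A hold, and let B hold at $\theta$. If $T_n$ is regular of type $(L,b)$ at $\theta$ and (4.1) holds, then $\sigma_\theta(b)<\infty$ and*

$$L=\mathcal N\big(0,\sigma_\theta^2(b)\big)*Q\tag{4.2}$$

*for some law $Q$ on $\mathbb R$. Conversely, if $\sigma_\theta(b)<\infty$, then for every law (4.2) there are randomized estimators which are regular of type $(L,b)$ at $\theta$, with fixed scale.*

*Proof.* Let $\delta_0>0$ and $2b<y<\Omega_\theta(\delta_0)$. By (1.1) there are admissible pairs with $\psi(\theta_n^1)-\psi(\theta_n^0)\ge ys_n$ along a subsequence. Move $\theta_n^1$ towards $\theta_n^0$ until equality holds. Along a further subsequence we then have (3.6) with some $\delta\le\delta_0$.

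Suppose that alternative (i) holds for this pair. Then $a\ge(y-2b)/\delta_0>0$, and $\beta_0+\tau_0W$ has the law of $aZ+V$. Since $\tau_0\le1$, it follows that

$$L\text{ has a normal factor of variance }(y-2b)^2/\delta_0^2.\tag{4.3}$$

Next, alternative (ii) occurs for no pair at all. This is immediate under the second or third condition in (4.1). Under the first, suppose that $L$ has a lognormal factor with centre $w_0$, and choose $\delta_0$ and $y$ above with $y>2b+|w_0|$. The centre is unique, so (ii) is impossible for that pair. Then (4.3) holds, contrary to Lemma 3.2. Thus $L$ has no lognormal factor.

So (4.3) holds for all admissible $y$ and $\delta_0$. Let $\varphi$ be the characteristic function of $L$, and consider the set of $v\ge0$ for which $\varphi(t)e^{vt^2/2}$ is a characteristic function. It is an interval containing $0$. It is bounded because $\varphi\ne0$ near the origin, and closed by Lévy's continuity theorem. Hence it contains $\sigma_\theta^2(b)$.

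The converse is Theorem 2.1(b). ∎

Regularity refers to all sequences $\theta_n\to\theta$ and may look like a strong requirement. At most points it is no requirement at all. Category arguments were used for a similar purpose by Pfanzagl [13].

**Theorem 4.2.** *Under Assumption A, for every sequence of estimators and every rate there is a set $N\subset\Theta$ of first category such that*

$$\operatorname{Lim}^*(\theta)=\operatorname{Lim}(\theta)\qquad\text{for }\theta\notin N.$$

*Consequently, let $\theta\notin N$ satisfy B. If $T_n$ is of type $(L,b)$ at $\theta$ and (4.1) holds, then $\sigma_\theta(b)<\infty$ and $L$ has the form (4.2). Both $L$ and $b$ may depend on $\theta$.*

*Proof.* For each $n$ the map $\theta\mapsto\mathcal L_n(\theta)$ is continuous. Let $(G_k)$ be a countable base of open sets in the space of laws on $[-\infty,\infty]$. The sets

$$F_{k,l}:=\{\theta:\mathcal L_n(\theta)\notin G_k\text{ for all }n\ge l\}$$

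are closed, so the union $N$ of their boundaries is of first category.

Let $\theta\notin N$ and $P\notin\operatorname{Lim}(\theta)$. There are $k,l$ with $P\in G_k$ and $\theta\in F_{k,l}$. Then $\theta$ is an interior point of $F_{k,l}$. So $\theta_n\to\theta$ implies $\mathcal L_n(\theta_n)\notin G_k$ for large $n$, and $P\notin\operatorname{Lim}^*(\theta)$. ∎

Since $\Theta$ is compact, $\Theta\setminus N$ contains a dense $G_\delta$ set. The last result of this section explains why linear inverse estimators lose nothing: the competitors are themselves linear, up to noise. Write $\mathbb G_n(u):=n^{-1/2}\sum_iu(X_i)$.

**Theorem 4.3.** *Under the hypotheses of the first part of Theorem 4.1 there are functions $g_n$ with $\mathbf E_\theta g_n=0$, $\mathbf E_\theta g_n^2=O(1)$ and $\|g_n\|_\infty=o(\sqrt n)$ such that*

$$(T_n-\psi(\theta))/s_n=\mathbb G_n(g_n)+V_n,$$

*where $V_n$ has the following property. If $\sqrt n\,\|\theta_n-\theta\|_\theta=O(1)$ and $\Lambda_n$ is the log-likelihood ratio of $\theta_n$ to $\theta$, then under $\theta$ the variable $V_n$ is independent of the pair $(\mathbb G_n(g_n),\Lambda_n)$ in every joint subsequential limit.*

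*Proof.* Expectations are under $\theta$, and norms and inner products are those of $L^2(p_\theta\,d\nu)$. The variables $Y_n:=(T_n-\psi(\theta))/s_n$ are tight, so there is $t_0>0$ with $|\mathbf Ee^{it_0Y_n}|\ge1/2$ for all $n$. Define $\gamma_n$, of mean zero, by

$$\langle\gamma_n,u\rangle=\operatorname{Re}\frac{\mathbf E\,e^{it_0Y_n}\mathbb G_n(u)}{it_0\,\mathbf E\,e^{it_0Y_n}}\qquad\text{for all }u\text{ of mean zero}.\tag{4.4}$$

By the Cauchy–Schwarz inequality, $\|\gamma_n\|\le2/t_0$.

Let $A_n$ be the set of functions $\sqrt n(p_{\theta'}/p_\theta-1)$, $\theta'\in\Theta$, of norm at most one, and put $C_n:=A_n-A_n$. Both sets are convex and weakly compact, and they contain $0$. By B, $\sup_{u\in C_n}\|u\|_\infty=o(\sqrt n)$. We claim that for every $R$,

$$\varepsilon_n(R):=\sup_{|t|\le R,\ u\in RC_n}\Big|\mathbf E\,e^{itY_n+i\mathbb G_n(u)}-e^{-t\langle\gamma_n,u\rangle-\|u\|^2/2}\,\mathbf E\,e^{itY_n}\Big|\to0.\tag{4.5}$$

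Take $u_{n1},u_{n2}\in A_n$. Along a subsequence, $(Y_n,\mathbb G_n(u_{n1}),\mathbb G_n(u_{n2}))\xrightarrow{d}(T,\xi_1,\xi_2)$ and $\langle\gamma_n,u_{nj}\rangle\to c_j$. Here $\xi$ is centred normal with the limiting covariance matrix $\Sigma$.

If $v_1,v_2\ge0$ and $v_1+v_2\le1$, then $v_1u_{n1}+v_2u_{n2}\in A_n$. Apply Lemma 3.3 to the corresponding signal, with $\theta_n^0=\theta$. By the proof of Theorem 4.1, $\Omega_\theta$ is finite and only (i) occurs. Thus $T=a_v\,v\cdot\xi+V$, with $V$ independent of $v\cdot\xi$. Since second moments are bounded, we may pass to the limit in (4.4), which gives $a_v\,v^{\top}\Sigma v=v\cdot c$. Therefore

$$\mathbf E\,e^{itT+v\cdot\xi}=\exp\big(it\,v\cdot c+v^{\top}\Sigma v/2\big)\,\mathbf E\,e^{itT}.$$

Both sides are entire in $v\in\mathbb C^2$, so the identity holds for $v=iR(1,-1)$. A subsequence argument now proves (4.5).

Choose integers $k_n\to\infty$ so slowly that $\varepsilon_n(8^{k_n})\to0$ and $4^{k_n}\sup_{C_n}\|u\|_\infty=o(\sqrt n)$. The distances $d_k$ from $\gamma_n$ to $2^kC_n$ decrease in $k$. So for some $k\in[k_n,2k_n)$ we have $d_k^2-d_{k+1}^2\le\|\gamma_n\|^2/k_n$. Let $g_n$ be the projection of $\gamma_n$ on this set $2^kC_n$. It has the three stated properties.

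If $w\in2^kC_n$ and $|\eta|\le1$, then $g_n+\eta w\in2^{k+1}C_n$, so that

$$2\eta\langle\gamma_n-g_n,w\rangle\le\eta^2\|w\|^2+\|\gamma_n\|^2/k_n.$$

Hence $\langle\gamma_n-g_n,w_n\rangle\to0$ for every bounded sequence $w_n\in2^kC_n$. This applies to $g_n$ and to $u_n:=\sqrt n(p_{\theta_n}/p_\theta-1)$.

Finally, let $w_n:=\lambda_1g_n+\lambda_2u_n$ with fixed real coefficients. For fixed $t$ and large $n$ we have $w_n-tg_n\in8^{k_n}C_n$, and so

$$\mathbf E\,e^{itV_n+i\mathbb G_n(w_n)}=e^{-\|w_n\|^2/2}\cdot e^{t^2\|g_n\|^2/2}\,\mathbf E\,e^{itY_n}+o(1).$$

The right side factorizes. Since $\Lambda_n=\mathbb G_n(u_n)-\|u_n\|^2/2+o_P(1)$, the proof is complete. ∎

We add three remarks.

1. Suppose that $f=K^*g$ with $\mathbf E_\theta g^2<\infty$, and $s_n=n^{-1/2}$. Then $\Omega_\theta(\delta)=\delta\|\Pi g\|$, where $\Pi$ is the projection in $L^2(p_\theta\,d\nu)$ on the closed span of the functions $p_{\theta'}/p_\theta-1$. So (4.2) is the classical bound, and bounded bias does not lower it.

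2. If $\Omega_\theta(\delta)=A\delta^\rho$ with $A>0$ and $0<\rho<1$, then

$$\sigma_\theta(b)=\rho A^{1/\rho}\Big(\frac{1-\rho}{2b}\Big)^{(1-\rho)/\rho}.\tag{4.6}$$

The value $\sigma_\theta(0)=\infty$ corresponds to the nonexistence results of [12].

3. The set $N$ in Theorem 4.2 cannot be omitted, as constant estimators show. It is small in the sense of category, and we make no claim about its measure under a prior. The proofs use Assumption B to make the local experiments Gaussian, so they do not cover models with Poisson limit experiments.

## 5. Example: deconvolution of the double exponential density

**A. The model.** Let $K$ be convolution with $\frac12e^{-|x|}$ on $L^2(\mathbb R)$, so that $K(q-q'')=q$. Fix a bounded density $\theta_*$ and a number $M$ with $0<m_*:=\int_{-1}^1\theta_*<2M$. Let $\Theta$ consist of the densities that equal $\theta_*$ outside $[-1,1]$ and are at most $M$ on $[-1,1]$. With $\mathcal F$ the unitary Fourier transform, define $f$ by

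$$(\mathcal Ff)(t)=(1+t^2)^{-\alpha},\qquad \tfrac14<\alpha\le\tfrac54 .$$

Section 5.C of [15] treats $\frac14<\alpha<\frac12$ at the signal $\frac12e^{-|x|}$. That signal belongs to $\Theta$ if we take it as $\theta_*$ and let $M\ge\frac12$.

The set $\Theta$ is convex and weakly compact, and $m_*e^{-1-|x|}/2\le p_\theta(x)\le1/2$. The functions $y\mapsto e^{|x|-|x-y|}$, $x\in\mathbb R$, are uniformly bounded and uniformly Lipschitz on $[-1,1]$. So weak convergence of $\theta_n$ to $\theta$ implies $\sup_xe^{|x|}|p_{\theta_n}(x)-p_\theta(x)|\to0$. Hence $d$ induces the weak topology, A holds, and B holds at every $\theta$.

**B. The modulus.** For $\alpha<\frac54$ put $\rho:=4\alpha/5$ and

$$C_\alpha:=\sup\Big\{\int|t|^{2-2\alpha}(\mathcal Fk)(t)\,dt:\ k\in C_c^\infty(\mathbb R)\text{ real},\ \|k\|_2\le1,\ \|k''\|_\infty\le1\Big\}.$$

**Theorem 5.1.** *Let $\theta\in\Theta$.*

(a) *If $\frac14<\alpha<\frac54$ and $s_n=n^{-2\alpha/5}$, then $0<C_\alpha<\infty$ and*
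$$\Omega_\theta(\delta)=C_\alpha M^{1-\rho}\big(\delta\sqrt{p_\theta(0)}\big)^\rho.$$

(b) *If $\alpha=\frac54$ and $s_n=(n^{-1}\log n)^{1/2}$, then $\Omega_\theta(\delta)=\delta\sqrt{2p_\theta(0)/5}$.*

*Proof.* Put $\varepsilon:=n^{-1/5}$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

(a) For $k\in L^2$ with $k''\in L^\infty$ define $H_\varepsilon(k):=\int l_\varepsilon k-\int m_\varepsilon k''$, where

$$\mathcal Fl_\varepsilon=\chi(t)(\varepsilon^2+t^2)^{1-\alpha},\qquad \mathcal Fm_\varepsilon=(1-\chi(t))\,t^{-2}(\varepsilon^2+t^2)^{1-\alpha}.$$

If also $k''\in L^2$, then $H_\varepsilon(k)=\int(\varepsilon^2+t^2)^{1-\alpha}\mathcal Fk$. Since $\alpha<\frac54$, we have $l_\varepsilon\to l_0$ in $L^2$. Since $\alpha>\frac14$, the functions $\mathcal Fm_\varepsilon$ and their derivatives converge in $L^2$, so $m_\varepsilon\to m_0$ in $L^1$.

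In particular $C_\alpha$ is finite, and it is clearly positive. By scaling,

$$H_0(k)\le C_\alpha\|k\|_2^\rho\,\|k''\|_\infty^{1-\rho}\tag{5.1}$$

for $k\in C_c^\infty$, and the constant is sharp for any prescribed positive values of the two norms. If $k\in L^2$ and $k''\in L^\infty$, then $k$ and $k'$ are bounded. Cutting off and mollifying extends (5.1) to all such $k$.

If $q(x)=\varepsilon^2k(x/\varepsilon)$ with $k,k''\in L^2$ and $k''$ bounded, a change of variables gives

$$\langle q-q'',f\rangle=s_nH_\varepsilon(k),\qquad n\int\frac{q^2}{p_\theta}=\int\frac{k^2(x)}{p_\theta(\varepsilon x)}\,dx.\tag{5.2}$$

For the upper bound, take a pair as in (1.1), and put $q_n:=K(\theta_n'-\theta_n'')$ and $k_n(x):=\varepsilon^{-2}q_n(\varepsilon x)$. Since $|q_n-q_n''|\le M$ and $\|q_n\|_\infty\to0$, we have $\|k_n''\|_\infty\le M+o(1)$. By (5.2), $k_n$ is bounded in $L^2$.

Every subsequence has a further one along which $k_n\to k$ weakly in $L^2$ and $k_n''\to k''$ weakly* in $L^\infty$. Then $\|k''\|_\infty\le M$, and lower semicontinuity on compact intervals gives $\|k\|_2^2\le\delta^2p_\theta(0)$. Also $H_\varepsilon(k_n)\to H_0(k)$. Now apply (5.1) and (5.2).

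For the lower bound, take $k\in C_c^\infty$ satisfying these two bounds. Put $q_n:=\varepsilon^2k(\cdot/\varepsilon)$ and $h_n:=-q_n''$. Then $\int h_n=0$, $|h_n|\le M$, and $Kh_n=q_n-Kq_n$ with $|Kq_n(x)|\le C\varepsilon^3e^{-|x|}$. Moreover $\langle q_n,f\rangle=O(\varepsilon^{5/2})=o(s_n)$. By (5.2),

$$\limsup\sqrt n\,\|h_n\|_\theta\le\delta,\qquad\langle h_n,f\rangle/s_n\to H_0(k).$$

Change $\theta$ to $M/2$ on an interval of length $O(\varepsilon)$ containing the support of $h_n$. Restore the total mass by mixing $\theta$ with $0$ or with $M$ on the rest of $[-1,1]$, with weight $O(\varepsilon)$. Call the result $\bar\theta_n$. Then $\bar\theta_n\pm h_n/2$ belong to $\Theta$ and tend to $\theta$. This proves (a).

(b) Define $g_n$ by $\mathcal Fg_n=(1+t^2)^{-1/4}\chi(\varepsilon t)$. By Plancherel's theorem, $\|g_n\|_2^2\sim\frac25\log n$ and $\|xg_n\|_2=O(1)$. So the mass of $g_n^2$ concentrates at $0$, and

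$$\int g_n^2p_\theta\sim\tfrac25\,p_\theta(0)\log n.\tag{5.3}$$

The inequality $\|v\|_1^2\le C\|\mathcal Fv\|_2\|(\mathcal Fv)'\|_2$ gives $\|g_n\|_1=O(\log^{1/4}n)$ and $\|f-Kg_n\|_1=O(\varepsilon^{5/2})$. Hence, for uniformly bounded $h\in L^2$,

$$\langle h,f\rangle=\int g_n\,Kh+O(n^{-1/2}).\tag{5.4}$$

The upper bound follows from (5.3), (5.4) and the Cauchy–Schwarz inequality.

For the lower bound put

$$q_n(x):=\delta\sqrt{p_\theta(0)/n}\ \chi(2x)\,g_n(x)/\|g_n\|_2,\qquad h_n:=-q_n''.$$

The function $g_n$ and its first two derivatives are uniformly $O(\varepsilon^{-5/2})$, so $\|h_n\|_\infty\to0$. Again $Kh_n=q_n-Kq_n$, now with $|Kq_n(x)|\le C\|q_n\|_1e^{-|x|}$ and $\|q_n\|_1=o(n^{-1/2})$. Thus $\sqrt n\,\|h_n\|_\theta\to\delta$, and (5.4) gives $\langle h_n,f\rangle/s_n\to\delta\sqrt{2p_\theta(0)/5}$.

Obtain $\bar\theta_n$ by mixing $\theta$ on $[-1,1]$ with the constant $m_*/2$, with a weight tending to zero slowly enough. Then $\bar\theta_n\pm h_n/2\in\Theta$ for large $n$, and both tend to $\theta$. ∎

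**C. Asymptotic efficiency at slower rates.** In both cases $\Omega_\theta$ is unbounded and $\Omega_\theta(0+)=0$. So (4.1) holds for every estimator, and Theorem 2.1(a) applies at every signal when $b>0$.

Let $\frac14<\alpha<\frac54$ and $b>0$. By (4.6), the efficient limit law at the rate $n^{-2\alpha/5}$ is normal with standard deviation

$$\sigma_\theta(b)=\rho\,C_\alpha^{1/\rho}\sqrt{p_\theta(0)}\,\Big(\frac{(1-\rho)M}{2b}\Big)^{(1-\rho)/\rho}.$$

The estimator (2.3) attains it at every $\theta\in\Theta$. For any other estimator of type $(L,b)$, the law $L$ contains this normal factor at every $\theta$ where the estimator is regular, and in any case at every $\theta$ outside a set of first category.

Taking $b=0$ shows that, whatever the estimators, $n^{2\alpha/5}(T_n-\psi(\theta))$ converges in law only for $\theta$ in a set of first category. A limit theorem centred at the true value, like Theorem 5.1 of [15], therefore cannot hold on all of $\Theta$ at this rate.

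For $\alpha=\frac54$ we have $\sigma_\theta^2(b)=\frac25p_\theta(0)$ for all $b\ge0$. The convolution theorem then takes its classical form at the rate $(n^{-1}\log n)^{1/2}$. By (5.3), (5.4) and Lindeberg's theorem, the smoothed spectral cut-off estimator $n^{-1}\sum_ig_n(X_i)$ attains this bound at every $\theta\in\Theta$ with no asymptotic bias.
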